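# Wigner–Dyson Universality of Normal Modes in the Ground State of the Jammed Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franz, Parisi, Urbani and Zamponi obtained the vibrational spectrum of the soft perceptron by treating its Hessian as a Wishart matrix. We prove that, in the ground state, this description holds down to the scale of the level spacing. We consider the harmonic model with margin $\sigma\le0$, in the UNSAT phase or exactly at the non-convex jamming point. The pattern entries are i.i.d., with a smooth density that satisfies a log-Sobolev inequality. The level statistics of a single sample, averaged over any fixed part of the interior of the band, converge to those of the Gaussian orthogonal ensemble. All but a vanishing fraction of the modes have asymptotically Gaussian components, and this holds in every local minimum of positive energy. For Gaussian patterns and positive energy density, the ground-state Hessian is a shifted Wishart matrix plus a term of bounded trace norm, and its bulk eigenvalues are rigid at the scale $N^{-1+\varepsilon}$. No assumption on replica symmetry or on a spectral gap is made.

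---

**Significance.** Random matrix theories of vibrations in glasses ignore a selection effect: the disorder that fills the Hessian also chooses the minimum where it is evaluated. We control this effect in the simplest model of jamming. An elementary monotonicity property of ground states shows that it is too weak to alter the correlations between neighbouring levels in the bulk of the spectrum.

---

**Introduction –** Simulations of jammed packings find level spacings close to those of the Gaussian orthogonal ensemble (GOE) [1]. The soft perceptron [2] is the natural place to look for an explanation. Its Hessian is a sum of random rank-one terms, one for each contact. In [3] the correlations between these terms and the contact network are neglected. This gives a Wishart matrix, hence a Marchenko–Pastur (MP) density and Haar eigenvectors, and the authors express the hope of a rigorous derivation.

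For the density of states the justification is simple. A macroscopic deviation has probability $e^{-cN^2}$ [4], and there are only $e^{O(N)}$ contact networks. Arguments of this kind also give the bulk spectrum near the ground states of spherical spin glasses, and for even models the edge has been located [5]. Kac–Rice formulas describe minima in an annealed ensemble, which reaches the true ground state only in special regimes [6]. The recent formulas for the perceptron free energy [7] concern extensive quantities.

Level statistics are harder. In a log-gas, changing them costs only a factor $e^{-cN}$ [8], which a choice among exponentially many networks could afford. The universality theorems for covariance matrices [9] require independent entries, and that independence is destroyed by the minimization. Perturbing around a stable minimum is not an option either, because the ground state is predicted to be marginal [3].

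Our main results, for $\sigma\le0$ and smooth i.i.d. patterns, are:

*(i)* the ground state has GOE level statistics on average over the frequency, both in the UNSAT phase and at jamming;

*(ii)* in every minimum of positive energy, and at jamming, most normal modes obey the Porter–Thomas (Gaussian) law;

*(iii)* for Gaussian patterns and positive energy density, all the neglected correlations amount to a matrix of trace norm $O(1)$.

The main new tool is a Ward identity. Stretching all patterns in the directions orthogonal to the ground state cannot lower the minimum of the energy. So when one integrates by parts, the boundary term due to a switch of ground state has a sign, and its total mass can be computed. Loop equations follow, and a recent theorem of Bourgade and Huang [10] identifies their solution.

**The model –** Let $\Xi$ be an $M\times N$ matrix with rows $\xi^\mu$, where $M=\lfloor\alpha N\rfloor$. Throughout we assume:

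(A) The entries are i.i.d., with mean $0$, variance $1$ and density $e^{-V}$. The function $V$ is $C^2$ with $V''$ bounded, and the density satisfies a log-Sobolev inequality.

The Gaussian patterns of [3] satisfy (A). So does any bounded variable, such as a random sign, after adding independent Gaussian noise of arbitrarily small fixed variance and standardizing [11].

For $x$ on the unit sphere put
$$g=\Xi x,\qquad f_\mu=(\sigma-g_\mu)_+,\qquad H(x)=\tfrac12|f|^2 .$$
We treat two settings, each with an event $\mathcal J$ and a *ground state* $x$.

**(U) The UNSAT phase.** Here $\sigma\le0$ is fixed, $\mathcal J=\{\min H>0\}$, and $x$ minimizes $H$. The contact set is $\mathcal C=\{\mu:f_\mu>0\}$. At any critical point of positive energy,
$$\Xi^Tf=-N\zeta x,\qquad N\zeta=|f|^2-\sigma\textstyle\sum_\mu f_\mu>0. \tag{1}$$

**(J) The jamming point.** Here $\sigma=\sigma_J=\max_{|x|=1}\min_\mu\xi^\mu\cdot x$, $\mathcal J=\{\sigma_J<0\}$, and $x$ is the maximizer. It is normal to the facet of $\mathrm{conv}(\xi^\mu)$ closest to the origin. Almost surely this facet is unique and has $N$ vertices, which form $\mathcal C$. We let $f\geq0$ be the unit vector supported on $\mathcal C$ with $\Xi^Tf$ parallel to $x$, and we set $\zeta=0$.

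We assume $\liminf\mathbb P(\mathcal J)>0$. In (J), $\mathbb P(\mathcal J)\to1$ if $V$ is even and $\alpha>2$. In (U) with Gaussian patterns, $\min H\ge cN$ with probability tending to one whenever $\alpha$ exceeds the replica symmetric jamming value [12].

Let $K=|\mathcal C|$, $[1]=K/N$ and $n=N-1$. In both settings
$$\Xi=gx^T+B,\qquad B\in\mathcal L=\{B:\ Bx=0,\ B^Tf=0\},$$
and $\mathcal L$ has dimension $(M-1)n$. The Hessian on the tangent space $x^\perp$, divided by $N$, is
$$W-\zeta,\qquad W=N^{-1}B_{\mathcal C}^TB_{\mathcal C},$$
where the subscript selects rows. We write $\lambda_1\le\dots\le\lambda_n$ and $v_1,\dots,v_n$ for the eigenvalues and eigenvectors of $W$. The squared frequencies are $\omega_k^2=\lambda_k-\zeta$. In a local minimum of positive energy $W\succeq\zeta>0$ and $B_{\mathcal C}^Tf=0$, so $K\ge N$. The MP density is
$$\nu(\lambda)=\frac{\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}}{2\pi\lambda},\qquad \lambda_\pm=(\sqrt{[1]}\pm1)^2 .$$

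The operator, Frobenius and trace norms are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$. The density of $\Xi$ is $p$, and $V'(\Xi)$ is taken entrywise. Constants $c,C$ do not depend on $N$.

**Vibrational spectrum –** Let $\mathrm{Sine}_1$ be the bulk limit of the GOE, normalized to mean spacing $\pi$.

**Theorem 1 (level statistics).** *Assume (A), in setting (U) or (J). Let $I\subset(0,1)$ be a compact interval of positive length and $E_u=(1-u)\lambda_-+u\lambda_+$. For every smooth compactly supported $\varphi\ge0$, the ground state satisfies*
$$F:=\frac1{|I|}\int_I\exp\Big[-\sum_k\varphi\big(\pi N\nu(E_u)(\lambda_k-E_u)\big)\Big]du\ \longrightarrow\ F_*:=\mathbb E\exp\Big[-\sum_{t\in\mathrm{Sine}_1}\varphi(t)\Big]$$
*in probability, conditionally on $\mathcal J$.*

Thus the spectrum of one typical sample, seen from a random point of the band, converges to $\mathrm{Sine}_1$.

For a unit vector $v$, let $d(v)$ be the Wasserstein-1 distance between the empirical law of the components $\sqrt N\,v(i)$ and the standard Gaussian.

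**Theorem 2 (normal modes).** *Assume (A), and fix $\sigma\le0$ and $\varepsilon>0$. With probability tending to one, every local minimum of positive energy satisfies $\frac1n\sum_kd(v_k)\le\varepsilon$. The same holds for the ground state in setting (J).*

**Theorem 3 (fine structure).** *Take Gaussian patterns in setting (U), and suppose that $\mathbb P(\min H\ge e_0N)\to1$ for some $e_0>0$. Let $W^0$ denote a matrix which, given $(x,K)$, is distributed as $N^{-1}G^TG$ on $x^\perp$, with $G$ a standard Gaussian $(K-1)\times n$ matrix. Let $\lambda^0_k$ be its eigenvalues.*

*(a) The ground state can be coupled to $W^0$ so that $\|W-W^0\|_*\le C$ with probability tending to one.*

*(b) Fix $\varepsilon>0$ and let $N^{1/4+\varepsilon}\le k_0\le N/4$. Under a possibly different coupling, with probability tending to one,*
$$N\max_{k_0\le k\le n-k_0}|\lambda_k-\lambda_k^0|\ +\sum_{k_0\le k<n-k_0}\log^2\frac{\lambda_{k+1}-\lambda_k}{\lambda^0_{k+1}-\lambda^0_k}\ \le\ N^\varepsilon\Big(\frac N{k_0}\Big)^{2/3}. \tag{2}$$

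**Analysis of the ground state: the law of the patterns –** We begin with a formula of Kac–Rice type in which the condition of global optimality is kept.

**Lemma 1.** *On $\mathcal J$, given $(x,g,f)$, the matrix $B$ has a density on $\mathcal L$ proportional to $p(gx^T+B)\,\Gamma(B)$, where*
$$\Gamma(B)=\det(W-\zeta)\ \mathbf 1\{x\text{ is a ground state of }gx^T+B\}.$$

*Proof.* Consider (U). The triples $(x,g,B)$ with $f\ne0$ and $B\in\mathcal L$ parametrize the pairs formed by a matrix $\Xi$ and one of its critical points of positive energy. They form a space of dimension $MN$, and the map to $\Xi$ is locally Lipschitz. In particular, almost surely no such critical point has $g_\mu=\sigma$ for some $\mu$.

Varying $B$ moves $\Xi$ isometrically along $\mathcal L$. Let $P=1-xx^T$. Differentiating $g=\Xi x$ and (1), the component of $d\Xi$ orthogonal to $\mathcal L$ has orthonormal coordinates
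$$d\Xi\,x=dg-B\,dx,\qquad P\,d\Xi^Tf/|f|=(B_{\mathcal C}^Tdg_{\mathcal C}-N\zeta\,dx)/|f| .$$
By a Schur complement, the Jacobian is $|f|^{-n}|\det N(W-\zeta)|$. The area formula gives, for any $\Theta\ge0$,
$$\mathbb E\sum_{x\text{ critical},\,H(x)>0}\Theta(\Xi,x)=\int dx\,dg\,|f|^{-n}\int_{\mathcal L}dB\ p(\Xi)\,|\det N(W-\zeta)|\ \Theta(\Xi,x). \tag{3}$$
The function $\Xi\mapsto\min H$ is locally Lipschitz. Wherever it is differentiable, its gradient equals $-fx^T$ for every minimizer. Since $f\geq 0$, the minimizer is almost surely unique on $\mathcal J$. Restricting (3) to ground states proves the claim.

In (J) the parameters are $\mathcal C$ and $(x,\sigma,f,g_{\mathcal C^c},B)$, with $g_{\mathcal C}=\sigma\mathbf 1$. Now
$$d\Xi\,x=\mathbf 1_{\mathcal C}\,d\sigma+dg_{\mathcal C^c}-B\,dx,\qquad P\,d\Xi^Tf=-B^T_{\mathcal C}df+(f\cdot g)\,dx .$$
This system is block triangular, with Jacobian
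$$|\det[\mathbf 1,B_{\mathcal C}]|\,(\det NW)^{1/2}=(\mathbf 1\cdot f)\det NW .$$
So the ground state is described by (3), with $dg\,|f|^{-n}$ replaced by $\sum_{\mathcal C}(\mathbf 1\cdot f)\,d\sigma\,df\,dg_{\mathcal C^c}$. ∎

**Analysis of the ground state: a Ward identity –** The weight $\Gamma$ depends on the whole energy landscape. Theorem 1 uses only one of its properties.

**Lemma 2.** *If all singular values of $A:x^\perp\to x^\perp$ are at least $1$, then $\Gamma(BA)\ge\Gamma(B)$.*

*Proof.* Let $x$ be a ground state of $\Xi$. The new pattern matrix is $\Xi\tilde A$, where $\tilde A=xx^T+A$ fixes $x$ and satisfies $|\tilde Ay|\ge|y|$.

In (U), extend $H$ to $\mathbb R^N$ by the same formula. It is convex and nonnegative, and $H(0)=0$ because $\sigma\le0$. Hence it is nondecreasing along rays. For unit $y$,
$$H(\tilde Ay)\ge H(\tilde Ay/|\tilde Ay|)\ge H(x).$$
In (J), $\min_\mu\xi^\mu\cdot\tilde Ay\le|\tilde Ay|\,\sigma_J\le\sigma_J$.

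In both cases $x$ remains a ground state, with the same $g$, $f$ and $\zeta$. Finally, $\lambda_k(A^TWA)\ge\lambda_k(W)\ge\zeta$ by the min-max principle. ∎

Let $\theta$ be a symmetric matrix on $x^\perp$. We take it measurable in $(x,g,f)$ and $C^1$ in $B$, with derivatives bounded by a polynomial in $|B|$. Define
$$\mathcal D\theta=\operatorname{div}_{\mathcal L}(B\theta)-\langle V'(\Xi),B\theta\rangle .$$
Each of the two terms is typically of order $N^2$. Without the weight $\Gamma$ their means would cancel exactly.

**Proposition 3.** *If $\|\theta\|\le1$ everywhere, then $|\mathbb E[\mathbf 1_{\mathcal J}\,\mathcal D\theta]|\le CN$, where $C$ depends only on $\alpha$ and $V$.*

*Proof.* Suppose first that $\theta\succeq0$ has compact support in $B$, and let $B_t$ be the flow of $\dot B=B\theta(B)$. Then $B_t=B_0A_t$ with $\frac d{dt}A_tA_t^T=2A_t\theta A_t^T\succeq0$. By Lemma 2, for $t\geq 0$,
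$$\int\Gamma(B_t)\,p(gx^T+B_0)\,dB_0\ \ge\ \int\Gamma(B_0)\,p(gx^T+B_0)\,dB_0 .$$
Change variables to $B_t$ on the left and differentiate at $t=0$. This gives $\int\Gamma\operatorname{div}(pB\theta)\le0$. By Lemma 1, $\mathbb E[\mathbf 1_{\mathcal J}\mathcal D\theta]\le0$. Dominated convergence extends this to bounded $\theta\succeq0$.

Now apply the inequality to $1\pm\theta$. Since $B=\Xi-\Xi xx^T$,
$$|\mathbb E\mathbf 1_{\mathcal J}\mathcal D\theta|\le\mathbb E\mathbf 1_{\mathcal J}\big[\langle V'(\Xi),B\rangle-(M-1)n\big]\le\mathbb E\big|\langle V'(\Xi),\Xi\rangle-MN\big|+M+N+\mathbb E\|V'(\Xi)\|\|\Xi\| .$$
The ground state no longer appears on the right. The quantity $\langle V'(\Xi),\Xi\rangle$ is a sum of $MN$ i.i.d. terms of mean one, so the first term is $O(N)$. Both $\Xi$ and $V'(\Xi)$ have i.i.d. centred sub-Gaussian entries, so the last term is $O(N)$. ∎

**Estimates valid for all contact networks –** Fix $L$ so that the event
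$$\mathcal K=\{\|\Xi\|\le L\sqrt N,\ \|V'(\Xi)\|\le L\sqrt N\}$$
has probability at least $1-e^{-cN}$. In this section $\mathcal C$ is any set of $K\ge N$ rows and $x$ is any unit vector. We let $W$ be the compression of $W_{\mathcal C}=N^{-1}\Xi_{\mathcal C}^T\Xi_{\mathcal C}$ to $x^\perp$. With $Z=V'(\Xi)-\Xi$ and $\tau\in\{\pm1\}^N$, put
$$Q_1=\frac{\Xi_{\mathcal C}^TZ_{\mathcal C}}N,\qquad Q_2=\frac{\Xi^T_{\mathcal C^c}(\Xi+Z)_{\mathcal C^c}-(M-K)}N,\qquad Q_3=\operatorname{diag}\tau-\frac1N\sum_i\tau_i ,$$
$$\mathcal V_T(Q)=\frac1N\sum_{k,l}(v_k^TQv_l)^2\,e^{-T^2(\lambda_k-\lambda_l)^2/2}.$$

**Lemma 4.** *There is an event $\mathcal G\subset\mathcal K$, of probability at least $1-e^{-cN}$, on which the following hold uniformly in $\mathcal C,x,\tau$.*

*(a) The spectral distribution of $W$ is within $o(1)$ of $\nu$ in Lévy distance.*

*(b) $\mathcal V_T(Q_j)\le CT^{-1/8}$ for $j=1,2,3$ and $T\in\{\log N,\,N^{1/10}\}$.*

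Part (b) is a quantum ergodicity bound, obtained by the classical method of time averaging [13].

*Proof.* The difference $PW_{\mathcal C}P-W_{\mathcal C}$ has rank at most two, and bounded norm on $\mathcal K$. The version of $\mathcal V_T$ built from $W_{\mathcal C}$ is
$$\frac1N\,\mathbb E_t\operatorname{tr}\big(Q^Te^{itW_{\mathcal C}}Qe^{-itW_{\mathcal C}}\big),\qquad t\sim N(0,T^2). \tag{4}$$
Compression can increase it by at most $CT/N$, and changes the spectral distribution by $O(1/N)$. So it suffices to treat $W_{\mathcal C}$.

(a) For 1-Lipschitz $h$, the statistic $N^{-1}\operatorname{tr}h(W_{\mathcal C}^{1/2})$ is $N^{-1}$-Lipschitz in $\Xi$. Combine the MP theorem, log-Sobolev concentration [4, 14] and a union bound over $\mathcal C$.

(b) Fix $\mathcal C$ and $\tau$. Corresponding entries of $\Xi$ and $Z$ are centred and uncorrelated, because $\mathbb E\,\xi V'(\xi)=1$. We first replace $\Xi$ and $Z$ by independent Gaussian matrices with the same variances. The eigenvectors are then Haar distributed and independent of the eigenvalues, of $Z$ and of $\Xi_{\mathcal C^c}$. Therefore
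$$\mathbb E[(v_k^TQ_jv_l)^2\mid\lambda]\le C(1+\lambda_k)/N .$$
The ordered variables $y_k=N\sqrt{\lambda_k}$ have density proportional to $e^{-\mathcal U}$, with
$$\mathcal U(y)=\sum_k\Big[\frac{y_k^2}{2N}-(K-N)\log y_k\Big]-\sum_{i<j}\log(y_j^2-y_i^2). \tag{5}$$
Integration by parts gives $\mathbb E\sum_k(k-1)\partial_k\mathcal U=0$, whence
$$\mathbb E\sum_{i<j}\frac{j-i}{y_j-y_i}\le\mathbb E\sum_ky_k\le CN^2 .$$
If $|\lambda_i-\lambda_j|\le T^{-1/2}$, then $|y_i-y_j|\le NT^{-1/4}$. Separating the pairs with $|i-j|\le NT^{-1/8}$ from the others, the expected number of such pairs is at most $CN^2T^{-1/8}$. All remaining pairs carry a factor at most $e^{-T/2}$. So in the Gaussian case (4) has mean at most $CT^{-1/8}$.

We return to the true law by Lindeberg's method [15], exchanging one pair $(\Xi_{\mu i},Z_{\mu i})$ at a time. The matrices $W_{\mathcal C}$ and $Q_j$ are at most quadratic in this pair. Their derivatives of order $m=1,2$ have bounded rank and norm at most $C\ell N^{-m/2}$, where $\ell=1+(\|\Xi\|+\|Z\|)/\sqrt N$ has bounded moments. By Duhamel's formula, the third derivatives of (4) are at most $C\ell^CT^3N^{-5/2}$. The total error is $CT^3N^{-1/2}\le CT^{-2}$.

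On $\mathcal K$, (4) is a $CT/N$-Lipschitz function of $\Xi$, because $V'$ is Lipschitz and $|e^{itW}-e^{itW'}|\le|t||W-W'|$. Extend it from $\mathcal K$ with the same constant. The extension has median at most $CT^{-1/8}$. It exceeds the median by $T^{-1/8}$ with probability at most $C\exp(-cN^2T^{-9/4})$. This can be summed over the $2^{M+N}$ choices of $(\mathcal C,\tau)$. ∎

**Level statistics: proof of Theorem 1 –** We use the following case of [10, Theorem 1.9], with $\beta=1$.

*Criterion.* Let $s(w)=\sum_k(t_k-w)^{-1}+s_0$ be a sequence of random functions, with finitely many real $t_k$, real $s_0$, and all moments of $s(w)$ finite. For $m\ge1$ put $\Pi=\prod_{j=2}^ms(w_j)$ and $\mathcal R=\max_{j\le m}|s(w_j)|$, and define
$$\mathsf L=\big(s'(w_1)+s(w_1)^2+1\big)\Pi-2\sum_k\frac{\partial_{t_k}\Pi}{t_k-w_1}.$$
Suppose that $|\mathbb E\mathsf L|=o(1)(1+\mathbb E\mathcal R^{m+1})$ for every $m$, uniformly for $w_j$ in compact subsets of $\mathbb C\setminus\mathbb R$. Then $\sum_k\delta_{t_k}$ converges in law to $\mathrm{Sine}_1$.

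*Scaling.* For $u\in I$ put $E=E_u$, $a=([1]-1-E)/2E$ and $b=\pi\nu(E)$. Then $a^2+b^2=1/E$. Since $1\le[1]\le\alpha$, both $E$ and $b$ lie between positive constants. Define
$$t_k=Nb(\lambda_k-E),\qquad s(w)=\sum_k\frac1{t_k-w}-\frac ab,\qquad z=E+\frac{w_1}{Nb}.$$
Fix a compact set for the $w_j$. The bound $|s'(w)|\le|s(w)|/|\operatorname{Im}w|$ shows that $|s(i)|$ and all the $|s(w_j)|$ are comparable. Moreover,
$$\sup_\lambda\int_I\frac{du}{|\lambda-z|}\le C\log N. \tag{6}$$

*The loop equation.* Let $R=(W-z)^{-1}$. Its trace is $S=N(a+b\,s(w_1))$, and $S'=\operatorname{tr}R^2=N^2b^2s'(w_1)$. Direct differentiation gives
$$\operatorname{div}_{\mathcal L}(BR)=(M-1)S-\operatorname{tr}WR^2-S\operatorname{tr}WR .$$
With $q_k=v_k^T(Q_1+Q_2)v_k$, we also have
$$\langle V'(\Xi),BR\rangle=\sum_k\frac{N\lambda_k+M-K+Nq_k}{\lambda_k-z}.$$
Hence, for a smooth symmetric function $\Psi$ of the eigenvalues,
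$$\mathcal D(\Psi R)=-\Psi\big[zS^2+zS'-(K-N-1-Nz)S+Nn\big]+\sum_k\frac{2\lambda_k\partial_{\lambda_k}\Psi-Nq_k\Psi}{\lambda_k-z}.$$
In microscopic variables, with $s=s(w_1)$, this reads
$$-\frac{\mathcal D(\Psi R)}{N^2b^2z}=\Psi\Big[s'+s^2+1+O\Big(\frac{1+|s|}N\Big)\Big]-2\sum_k\Big(\frac1{t_k-w_1}+\frac1{Nbz}\Big)\partial_{t_k}\Psi+\frac\Psi{Nb^2z}\sum_k\frac{q_k}{\lambda_k-z}. \tag{7}$$

*The test function.* Choose
$$\Psi=\chi h\Pi,\qquad\chi=e^{-|s(i)|^2/\Lambda^2},\qquad\Lambda=\log^2N,$$
where $h$ is either $1$ or $1+F$. Then $|\Psi|\le C\Lambda^{m-1}$. Average (7) over $u\in I$ and take the expectation conditionally on $\mathcal J$. The main term is $\chi h\mathsf L$. The other terms are bounded as follows.

1. The averaged left side is $\mathcal D\theta$, where $\theta$ is the average of $-\Psi R/(N^2b^2z)$. By (6), $\|\theta\|\le C\Lambda^mN^{-2}$. Proposition 3, applied to the real and imaginary parts, bounds its expectation by $C\Lambda^m/N$.

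2. Lemma 4 with $T=N^{1/10}$ gives $N^{-1}\sum_k|q_k|\le CN^{-1/160}$ on $\mathcal G$. Since $|q_k|\le C\ell^2$, the complement of $\mathcal G$ contributes an exponentially small amount. By (6), the last term of (7) contributes at most $C\Lambda^mN^{-1/160}$.

3. Each $\lambda_k$ affects the integrand of $F$ only on a set of $u$ of length $O(1/N)$. So $|\partial_{\lambda_k}F|\le C$ and $|\partial_{t_k}h|\le C/N$. By (6), the derivatives of $h$ contribute at most $C\Lambda^m/N$.

4. Since $\sum_k|t_k-i|^{-2}=\operatorname{Im}s(i)$, we have $\sum_k|\partial_{t_k}\chi|\le2\Lambda^{-2}|s(i)|^2\chi$. The derivatives of $\chi$ contribute at most $C\Lambda^{-2}\chi\mathcal R^{m+1}$.

5. Similarly $\sum_k|\partial_{t_k}\Pi|\le C\mathcal R^{m-1}$, so the remaining terms are at most $CN^{-1}\chi(1+\mathcal R^{m+1})$.

*Conclusion.* By (6), the average of $|s(i)|$ over $u$ is at most $C\log N$, so $\chi\to1$ in probability. The criterion therefore holds under the probability measure proportional to $\chi h\,\mathbf 1_{\mathcal J}\,d\mathbb P\,du$. Convergence of the Laplace functional under this measure gives
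$$\mathbb E[hF\mid\mathcal J]-F_*\,\mathbb E[h\mid\mathcal J]\to0 .$$
The choice $h=1$ gives $\mathbb E[F\mid\mathcal J]\to F_*$. The choice $h=1+F$ then gives $\mathbb E[F^2\mid\mathcal J]\to F_*^2$. ∎

**Normal modes: proof of Theorem 2 –** We mix modes of nearby frequency by random rotations. This gains more entropy than it costs in the density $p$.

Fix $(x,g,f)$ with $K\ge N$. Put $\bar d=\frac1n\sum_kd(v_k)$ and $\eta=1/\log N$. Let $\mathcal B$ be the set of $B\in\mathcal L$ for which $\Xi\in\mathcal G$ and $\bar d>6\varepsilon$. We claim that
$$\int_{\mathcal B}p\,dB\le e^{-c\eta N^2}\int_{\mathcal L}p\,dB. \tag{8}$$

By Lemma 4(a), there is $\varepsilon'>0$ such that, on $\mathcal G$, at most $\varepsilon n$ modes have $\sqrt{\lambda_k}<\varepsilon'$. Cut $[\varepsilon',L]$ into intervals of length at most $\eta$, no more than $L/\eta$ in number, and group the modes into blocks according to $\sqrt{\lambda_k}$. Call a block *active* if it has at least $\varepsilon\eta n/L$ modes. On $\mathcal G$, at most $2\varepsilon n$ modes lie outside the active blocks.

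Write $B_{\mathcal C}=\sum_k\sqrt{N\lambda_k}\,u_kv_k^T$. In each active block, apply one Haar rotation to both the $u_k$ and the $v_k$, independently over blocks. Keep the singular values and the other rows fixed, and call the result $B^O$. This operation preserves Lebesgue measure on $\mathcal L$, the eigenvalues, and the spectral projector of each block.

*Cost.* Let $B\in\mathcal B$ and $\Delta=B^O-B$. Then $|\Delta|\le\eta N$ and $\langle\Xi,\Delta\rangle=-|\Delta|^2/2$. In the bases $(u_k),(v_k)$ the matrix $\Delta$ is block diagonal, and
$$u_k^TZ_{\mathcal C}v_l=\sqrt{N/\lambda_k}\ v_k^TQ_1v_l .$$
By Cauchy–Schwarz and Lemma 4(b),
$$|\langle Z,\Delta\rangle|\le C\eta N^2\,\mathcal V_{1/\eta}(Q_1)^{1/2}=o(\eta N^2).$$
Since $V''$ is bounded, the rotation changes $\log p$ by $o(\eta N^2)$, uniformly in $O$.

*Entropy.* Take any $B$ whose orbit meets $\mathcal B$. Let $P_b$ be the projector of an active block and $n_b$ its rank. Choose $\tau_i$ to be the sign of $(P_b)_{ii}-n_b/N$. With $T=N^{1/10}$,
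$$\frac1N\sum_i\Big|\frac N{n_b}(P_b)_{ii}-1\Big|=\frac{\operatorname{tr}P_bQ_3}{n_b}\le\Big(\frac{N\,\mathcal V_T(Q_3)}{n_b}\Big)^{1/2}\to0 .$$
A rotated mode $v$ is uniform on the unit sphere of the block. So $\sqrt Nv(i)$ is nearly Gaussian with variance $N(P_b)_{ii}/n_b$.

For 1-Lipschitz $\phi$, the average $N^{-1}\sum_i\phi(\sqrt Nv(i))$ is 1-Lipschitz in $v$, so it concentrates around its mean. The empirical second moment equals one, and it follows that $\mathbb E_O\,d(v)\to0$. As $d\le2$, we get $\mathbb E_O\bar d\le4\varepsilon+o(1)$.

The function $\bar d$ is $n^{-1/2}$-Lipschitz in $O$. Concentration on products of special orthogonal groups [14] gives $\mathbb P_O(B^O\in\mathcal B)\le e^{-c\eta N^2}$. Therefore
$$\int_{\mathcal B}p=\int\mathbb E_O\big[\mathbf 1_{\mathcal B}(B^O)\,p(gx^T+B^O)\big]dB\le e^{o(\eta N^2)-c\eta N^2}\int_{\mathcal L}p ,$$
which is (8).

*Summing over minima.* Boundedness of $V''$ gives $p(\Xi+D)+p(\Xi-D)\ge2p(\Xi)e^{-C|D|^2}$. Integrating over $B\in\mathcal L$ and $D\in\mathcal L^\perp$, we find $\int_{\mathcal L}p\le C^N$.

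At a local minimum with $\Xi\in\mathcal G$, we have $|g|\le L\sqrt N$ and $0\le\det N(W-\zeta)\le(L^2N)^n$. The factor $|f|^{-n}$ is locally integrable because $K>n$. By (3) and (8), the expected number of local minima with $\Xi\in\mathcal G$ and $\bar d>6\varepsilon$ is at most
$$\exp(CN\log N-c\eta N^2)\to0 .$$
The version of (3) for (J) gives the same bound. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Gaussian patterns: proof of Theorem 3(a) –** Put $\rho=|f|$. Call a sample *regular* if $\rho^2\ge e_0N$ and $\|\Xi\|\le L\sqrt N$. By hypothesis this has probability tending to one. The next lemma says that any small change of $B$ can be compensated by slightly weakening the forces.

**Lemma 5.** *Let $x$ be the ground state of a regular sample. Let $\Delta\in\mathcal L$ have norm $\|\Delta\|=t\sqrt N$, and suppose $\epsilon:=4Lt/e_0\le1/2$. Then $x$ is a ground state of $\Xi'=\Xi+\epsilon fx^T+\Delta$, with forces $(1-\epsilon)f$, and $W'-\zeta'\succeq W-\zeta$.*

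*Proof.* The statement about the forces is immediate. For a unit vector $y$, let $f_y=(\sigma-\Xi y)_+$ and $q=(x\cdot y)_+$. Then
$$|f_y|\ge\rho,\qquad |f_y-f|\le L\sqrt N|y-x|,\qquad |y-x|^2\le4(1-q).$$
Since $\Delta\in\mathcal L$, we have $f_y^T\Delta y=(f_y-f)^T\Delta(y-x)$. Testing against the nonnegative unit vector $f_y/|f_y|$ gives
$$|(\sigma-\Xi'y)_+|\ge\rho-\epsilon q\rho-\frac{4LtN(1-q)}\rho\ge(1-\epsilon)\rho .$$
So $x$ is a ground state. By (1), $\zeta-\zeta'\ge\epsilon\zeta\ge4Lt$, while $W'\succeq W-2Lt$. ∎

Condition on $\vartheta=(x,f/\rho,g_{\mathcal C^c})$, which determines $\mathcal L$. Let $\gamma$ be the standard Gaussian measure on $\mathcal L$. By (3), the law of $(\vartheta,B)$ on $\mathcal J$ is $\Phi(B)\,\varpi(d\vartheta)\gamma(dB)$, where $\varpi$ is a constant multiple of the natural volume measure and
$$\Phi(B)=N^n\int_0^\infty\rho^{K-N}e^{-|g|^2/2}\,\Gamma\ d\rho .$$
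Let $\Phi_0$ be the same integral restricted to regular samples. The substitution $\rho\mapsto(1-\epsilon)\rho$ decreases $|g|$, because $\sigma\le0$. Hence Lemma 5 gives
$$\Phi(B+\Delta)\ge(1-\epsilon)^M\Phi_0(B)\ge e^{-C\sqrt N\|\Delta\|}\Phi_0(B)\qquad\text{for }\|\Delta\|\le e_0\sqrt N/8L. \tag{9}$$

For regular samples, $\rho^{-n}\det N(W-\zeta)\le(C\sqrt N)^n$. The unit sphere has area at most $(C/\sqrt N)^n$. Therefore $\int\sup_B\Phi_0\,d\varpi\le C^N$. For a large constant $\kappa$, define
$$\tilde\Phi(B)=\operatorname*{ess\,sup}_{B'}\ \Phi_0(B')\,e^{-\kappa\sqrt N\|B-B'\|}.$$
Using (9) for nearby $B'$ and the last bound for distant $B'$, we obtain, almost everywhere,
$$\Phi_0\le\tilde\Phi\le\Phi+\beta(\vartheta),\qquad\int\beta\,d\varpi\le e^{-N}.$$
The probability measures proportional to $\Phi\gamma$ and $\tilde\Phi\gamma$ both dominate $\Phi_0\gamma/(\int\Phi\,d\gamma+\beta)$. Averaging over $\vartheta$, they can be coupled to agree outside an event of probability at most $\mathbb P(\text{not regular})+e^{-N}$. (Where $\tilde\Phi$ vanishes identically, use $\gamma$ instead.)

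Mollify $\log\tilde\Phi$ on the scale $e^{-N}$. Up to $o(1)$ in total variation, the conditional law of $B$ given $\vartheta$ is then
$$e^{\psi}\gamma,\qquad\text{with }\psi\text{ smooth and }\ |\psi(B)-\psi(B')|\le\kappa\sqrt N\,\|B-B'\|. \tag{10}$$

By duality, $\|\nabla\psi\|_*\le\kappa\sqrt N$. We now use a standard coupling for log-Lipschitz perturbations of a Gaussian (see [16]). Run the two stationary diffusions
$$dB=\sqrt2\,d\mathsf B-B\,dt+\nabla\psi(B)\,dt,\qquad dB^0=\sqrt2\,d\mathsf B-B^0dt$$
with the same Brownian motion $\mathsf B$ on $\mathcal L$. Then
$$\|B_t-B_t^0\|_*\le e^{-t}\|B_0-B_0^0\|_*+\kappa\sqrt N .$$
Take $t$ large and $W^0=N^{-1}(B^0_{\mathcal C})^TB^0_{\mathcal C}$. This matrix has the required law, and with probability tending to one
$$\|W-W^0\|_*\le N^{-1}(\|B\|+\|B^0\|)\,\|B-B^0\|_*\le C.\qquad∎$$

**Gaussian patterns: proof of Theorem 3(b) –** On regular samples $W\succeq e_0$. By part (a) and Lidskii's inequality, $W^0$ has only $O(1)$ eigenvalues below $e_0/2$. The MP theorem then forces $K\ge(1+c)N$ with probability tending to one. We condition on such a $\vartheta$.

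In this range, [17, Theorem 2.10] states that, for every $\varepsilon'>0$ and with probability tending to one,
$$|\lambda_k^0-\gamma_k|\le N^{-2/3+\varepsilon'}\min(k,n+1-k)^{-1/3}\quad\text{for all }k, \tag{11}$$
where $\gamma_k$ are the quantiles of $\nu$.

Let $y_k=N\sqrt{\lambda_k}$. Integrate (10) over the singular vectors and the rows outside $\mathcal C$. The density of $y$ is proportional to $e^{-\mathcal U+\bar\psi}$, with $\mathcal U$ as in (5) for $n$ particles. The function $\bar\psi$ is $\kappa$-Lipschitz in $\ell^\infty$, so
$$\sum_k|\partial_k\bar\psi|\le\kappa .$$
The selection of the ground state thus exerts a bounded *total* force on the $n$ levels.

*An energy inequality.* Following the coupling method of [18], run the stationary Langevin dynamics for $e^{-\mathcal U+\bar\psi}$ and for $e^{-\mathcal U}$ with the same noise. Call them $y$ and $y^0$. These are Laguerre Dyson processes, one with an extra bounded drift, and the particles neither collide nor reach zero.

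Put $\delta=y-y^0$, and write $y_{ij}=y_j-y_i$ and similarly for other vectors. As in the theory of elliptic equations with $L^1$ data [19], we test with a truncation. Let $T_k=\max(-r,\min(\delta_k,r))$, and let $\phi_r$ be the primitive of this truncation with $\phi_r(0)=0$. Then
$$\frac d{dt}\sum_k\phi_r(\delta_k)\le\kappa r-\mathcal E,\qquad\mathcal E=\sum_{i<j}\frac{T_{ij}\,\delta_{ij}}{y_{ij}\,y^0_{ij}}+\frac1N\sum_kT_k\delta_k .$$
We have dropped the terms coming from $\log y_k$ and $\log(y_i+y_j)$. They are nonpositive, because $T_i+T_j$ has the sign of $\delta_i+\delta_j$.

Evaluating both processes at a uniform time in a long interval gives a coupling with $\mathbb E\mathcal E\le(\kappa+1)r$. So $\mathcal E\le r\log N$ with probability tending to one. The numbers $T_{ij}$ and $\delta_{ij}$ have the same sign, $|T_{ij}|\le\min(|\delta_{ij}|,2r)$, and $y_{ij}\le y^0_{ij}+|\delta_{ij}|$. Hence
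$$\mathcal E\ge\sum_{i<j}\frac{T_{ij}^2}{y^0_{ij}(y^0_{ij}+2r)}+\frac1N\sum_kT_k^2. \tag{12}$$

*The truncation is inactive.* Choose
$$D=N^{\varepsilon/4}(N/k_0)^{1/3},\qquad r=N^{\varepsilon/4}D^2 .$$
By (11), consecutive $y^0_k$ with labels in $J=[k_0/2,\,n-k_0/2]$ differ by at most $D$. The lower bound on $k_0$ gives $r/D=o(k_0)$ and $r=o(N)$.

Suppose that $\delta_k>r$ for some $k\in[k_0,n-k_0]$. Since the $y_j$ are ordered, $\delta_j\ge\delta_k-y^0_{kj}$ for $j\ge k$. So $T_j\ge3r/4$ on an interval $J_0\subset J$ of at least $r/4D$ labels.

Take nested intervals $J_0\subset\dots\subset J_m=J$ with $|J_{l+1}|\le2|J_l|$ and $m\le C\log N$. Let $\bar T_l$ be the mean of $T$ on $J_l$. For $i<j$ in $J_{l+1}$, the denominator in (12) is at most $CD^2|J_l|^2$. By Cauchy–Schwarz,
$$|\bar T_{l+1}-\bar T_l|\le CD\sqrt{\mathcal E},\qquad|\bar T_m|\le C\sqrt{\mathcal E}.$$
Summing, $3r/4\le CD\sqrt{\mathcal E}\log N$. This implies $r\le CD^2\log^3N$, which is false for large $N$. The case $\delta_k<-r$ is symmetric, with $J_0$ to the left of $k$.

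Therefore $|\delta_k|\le r$ and $T_k=\delta_k$ on $[k_0,n-k_0]$. Keep the terms of $\mathcal E$ with $j=i+1$ in this range, and use $\log^2\varrho\le(\varrho-1)^2/\varrho$ for $\varrho>0$:
$$\sum_{k_0\le k<n-k_0}\log^2\frac{y_{k+1}-y_k}{y^0_{k+1}-y^0_k}\le r\log N .$$
Finally $y^0_k\asymp N$. Passing from $y$ to $\lambda$ gives $N|\lambda_k-\lambda_k^0|\le Cr$ and changes each logarithm by $O(r/N)$. This proves (2). ∎

**Characteristic frequencies and soft modes –** At jamming $[1]=1$ and $\zeta=0$, so the density of frequencies is $D(\omega)=\sqrt{4-\omega^2}/\pi$. This is the isostatic plateau of [3]. Theorems 1 and 2 show that its levels have GOE statistics and that most of its modes have Gaussian components, for every pattern law satisfying (A).

Under the hypotheses of Theorem 3 we can say more. For $k_0$ proportional to $N$, (2) and (11) place every bulk eigenvalue within $O(N^{-1+\varepsilon})$ of its MP quantile. For any fixed relative precision, all but $O(N^{\varepsilon})$ bulk spacings agree with those of one Wishart matrix.

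The estimate also enters the soft part of the band. Write $\omega_0^2=\lambda_--\zeta$ for the edge. Then (2) gives
$$\omega_k^2-\omega_0^2\asymp(k/N)^{2/3}\qquad\text{for }N^{1/4+\varepsilon}\le k\le N/4 .$$
When the edge is at zero, this is the non-Debye law $D(\omega)\sim\omega^2$ of [3]. For $N^{2/5+\varepsilon}\le k_0\le N/4$, all but a vanishing fraction of the spacings with labels in $[k_0,2k_0]$ agree with the Wishart ones up to a factor $1+o(1)$.

**Conclusions –** For $\sigma\le0$, the Wishart description of [3] correctly gives the bulk level statistics of the ground state and the component statistics of most normal modes. Both are independent of the pattern law within the class (A). The proofs need no description of the competing minima, so they apply whether or not the ground state is marginal.

Several questions remain open. We do not compute $[1]$ or $\zeta$, and so we do not decide where $\omega_0=0$. Theorem 1 involves an average over the frequency, and Theorem 3(b) leaves out the lowest $N^{1/4+\varepsilon}$ modes. Discrete patterns are not covered. Theorems 1 and 3 concern the absolute minimum. For minima reached by a quench, one would need a substitute for Lemma 2.
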